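\documentclass[a4paper,12pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}

\newenvironment{proof}{\noindent {\bf Proof:}}{\hfill $\Box$\medskip}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\title{\bf An order-independent iteration bound for high-order Lasserre relaxations with a sphere constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Lasserre's hierarchy replaces a polynomial optimization problem (POP) with $n$ variables and $m$ constraints
by semidefinite programming (SDP) relaxations indexed by an order $d$. The available guarantees for interior-point
methods allow about $d^{n/2}\log(1/\varepsilon)$ Newton steps to reach accuracy $\varepsilon$.
Josz and Henrion showed that, for a compact feasible set, a redundant ball constraint removes the duality gap.
We show that the same constraint, written as a sphere equation with a slack variable, also removes the order
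from the iteration count, once the order is high enough for the accuracy requested.
In exact arithmetic, a path-following method with full Newton steps and a suitable scaling returns a
sum-of-squares certificate within $\varepsilon$ of the global minimum after $O(\log(1/\varepsilon))$ steps,
for every $d$ such that $d/\log^4d$ exceeds a constant times $\varepsilon^{-\theta}$.
Here $\theta$ is a \L ojasiewicz exponent of the POP, and the constants do not depend on $d$.
The feasible set may have empty interior, and no constraint qualification is required.
\end{abstract}

\section{Introduction}

We study the polynomial optimization problem (POP)
\begin{equation}\label{eq:pop}
\begin{array}{rll}
f^*:= & \min_x & f(x)\\
& \mathrm{s.t.} & g_i(x)\geq0,\quad i=1,\ldots,m
\end{array}
\end{equation}
whose data are real polynomials of degree at most $\Delta$, with $m,\Delta\geq1$. An equation counts as two
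inequalities. If the feasible set lies in a ball of ${\mathbb R}^n$, we can scale the radius to one and
write the redundant ball constraint as $x_0^2+x_1^2+\cdots+x_n^2=1$, with a slack variable $x_0$.
This familiar reformulation, see e.g.\ \cite{jm18}, puts every compact POP in the following form.

\begin{assumption}\label{sphere}
The variable $x$ ranges over the unit sphere $S\subset{\mathbb R}^{n+1}$, $n\geq1$, and the feasible set
$K:=\{x\in S : g_i(x)\geq0,\ i=1,\ldots,m\}$ is nonempty.
\end{assumption}

The second assumption is met by multiplying the data by positive numbers. It involves a small absolute
constant $\alpha>0$, fixed in Lemma \ref{lemma:step}.

\begin{assumption}\label{scale}
On $S$ it holds $|f|\leq1$ and $|g_1|+\cdots+|g_m|\leq\alpha$.
\end{assumption}

Let $g_-:=\max(0,-g_1,\ldots,-g_m)$ measure the violation of the constraints. By the \L ojasiewicz inequality
\cite[Corollary 2.6.7]{bcr}, there always exist $\theta\geq1$ and $A\geq1/\alpha$ such that
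\begin{equation}\label{eq:loj}
f^*-f(x)\leq A\,g_-(x)^{1/\theta},\qquad x\in S.
\end{equation}
One can take $\theta=1$ when the distance to $K$ is $O(g_-)$ near each global minimizer, for instance under
the Mangasarian--Fromovitz constraint qualification.

Lasserre \cite{lasserre} associated with POP (\ref{eq:pop}) a semidefinite programming (SDP) relaxation of each
order $d$, made of a moment problem and a sum-of-squares (SOS) problem. Their values tend to $f^*$ by Putinar's
theorem \cite{putinar}. Josz and Henrion \cite{jh16} proved that with a ball constraint the SOS problem is
strictly feasible and there is no duality gap, even if $K$ has no interior. Their motivation was that
SDP solvers need such properties in order to converge. This leaves open how many iterations a solver needs.

The classical answer is $O(\sqrt\nu\log(1/\varepsilon))$ Newton steps for accuracy $\varepsilon$, from a
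well-centered start, where $\nu$ is the total size of the semidefinite blocks \cite{nn94}. For fixed $n$ and $m$,
the factor $\sqrt\nu$ grows like $d^{n/2}$. Methods designed for SOS cones \cite{py19,jnw22,pv25} make each
step cheaper or simpler, but their bounds keep this factor. It cannot be removed by choosing a better barrier
for the cone, see the discussion in \cite{py19}. We are not aware of an iteration bound for an interior-point
method on the hierarchy that does not grow like a power of $d$.

In this paper we prove such a bound, at high orders. Under Assumptions \ref{sphere} and \ref{scale}, a
path-following method with a suitable scaling parameter finds an exactly feasible SOS certificate of value at
least $f^*-\varepsilon$ within
\begin{equation}\label{eq:main}
C\,m\,\theta\log\frac{2A}{\varepsilon}\quad\mbox{Newton steps, whenever}\quad
\frac{d}{\log^4d}\geq C_m\,n^2\Delta\Big(\frac{2A}{\varepsilon}\Big)^{\theta}.
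\end{equation}
Here $d\geq3$, $0<\varepsilon\leq1$, the constant $C$ is absolute, $C_m$ depends on $m$ only, and arithmetic is
exact. For a fixed POP with $\theta=1$, accuracy $O(\log^4d/d)$ is thus reached in $O(\log d)$ steps, where the
classical bound is $O(d^{n/2}\log d)$.

The condition on $d$ is a real restriction, since the relaxation itself may be much more accurate. Under the
linear independence constraint qualification its error is $O(d^{-4})$ \cite{tb26}, and we claim no new degree
bound. However, even at an order $d\approx\varepsilon^{-1/4}$, the classical iteration bound is of order
$\varepsilon^{-n/8}\log(1/\varepsilon)$.

The reason for (\ref{eq:main}) is that, thanks to the sphere equation, the Newton system of the large SDP
almost decouples into scalar Newton iterations, one at each point of $S$. Each of them involves only $m+1$
logarithms. In the numerical analysis of operator equations, a statement of this kind is called a
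mesh-independence principle \cite{abpr86}.

Several ingredients are borrowed. Alternating a Newton step on the moment side with an increase of the lower
bound is the scheme of Davis and Papp \cite{dp22}. We use a shifted barrier and much longer steps. The recovery
of Gram matrices from a Newton step is as in \cite{byz00,dp22}. Localizing Christoffel functions with needle
polynomials is a standard technique \cite{kl13}. Combining a very accurate approximate solution with a crude
bound on an inverse follows Donaldson's construction of balanced metrics \cite{donaldson}.

\section{Proof of the iteration bound}

Integrals are taken over $S$ with respect to the rotation-invariant probability measure. We write $\|\cdot\|_S$
for the maximum norm on $S$, and $\|\cdot\|$ for the $L^2$ norm of a function or the spectral norm of a matrix.
The letter $C$ and the symbol $O(\cdot)$ refer to absolute constants, while $O_m(\cdot)$ allows dependence on
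$m$. Let $g_0:=1$ and $d_i:=\lceil(\deg g_i)/2\rceil$. We use the following objects:
\begin{itemize}
\item $V_k$: the polynomial functions of degree at most $k$ on $S$, a space of dimension
$N_k=\binom{n+k}{n}+\binom{n+k-1}{n}$, so that $N_{k+1}\leq(1+n/k)N_k$;
\item $\Gamma_k(x,y)$: the reproducing kernel of $V_k$, a function of $x\cdot y$ with $\Gamma_k(x,x)=N_k$;
\item $b_i$: a column vector listing a real orthonormal basis of $V_{d-d_i}$;
\item $T_i[\varphi]:=\int\varphi\,b_ib_i^T$, for a continuous function $\varphi$ on $S$;
\item $\sigma_i(Z):=b_i^TZb_i/N_d$, for a matrix $Z$. In particular $\sigma_0(I)=1$.
\end{itemize}
See \cite{dx13} for the facts on spherical polynomials. Every linear functional on $V_{2d}$ has the form
$p\mapsto\int pu$ with $u\in V_{2d}$, and its localizing matrices are the $T_i[g_iu]$. The relaxation of order $d$
therefore consists of the moment problem
\[
(P_d)~:~
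\begin{array}{ll}
\inf_{u\in V_{2d}} & \int fu\\
\mathrm{s.t.} & \int u=1,\quad T_i[g_iu]\succeq0,\ i=0,\ldots,m
\end{array}
\]
and the SOS problem
\[
(D_d)~:~
\begin{array}{ll}
\sup_{\lambda,Z} & \lambda\\
\mathrm{s.t.} & f-\lambda=\sum_{i=0}^m g_i\sigma_i(Z_i)\mbox{ on }S,\quad Z_i\succeq0,\ i=0,\ldots,m.
\end{array}
\]
When the data do not involve $x_0$, averaging over the sign of $x_0$ identifies $D_d$ with the SOS problem of
\cite{jh16} for the description made of the $g_i$, the ball constraint, and the products of the ball constraint
with each $g_i$.

Problem $P_d$ need not be strictly feasible, so we shift its blocks by the identity, as infeasible-start solvers
do. Let $M_i(u):=T_i[1+g_iu]=I+T_i[g_iu]$. For $F\in V_{2d}$, the convex function
\[
u\mapsto\int Fu-\frac1{N_d}\sum_{i=0}^m\log\det M_i(u)
\]
has gradient $F-\Phi(u)$ and Hessian $H_u$, where
\[
\Phi(u):=\sum_{i=0}^m g_i\sigma_i\big(M_i(u)^{-1}\big),\qquad
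H_uv:=\sum_{i=0}^m g_i\sigma_i\big(M_i(u)^{-1}T_i[g_iv]M_i(u)^{-1}\big).
\]
Its Newton map is ${\mathcal N}_F(u):=u+H_u^{-1}(\Phi(u)-F)$, with the inverse taken on $V_{2d}$.
The expressions $M_i(u)$, $\Phi(u)$ and $H_uv$ also make sense for continuous functions $u,v$. They depend only
on the orthogonal projections $\Pi u,\Pi v$ onto $V_{2d}$, and the last two always belong to $V_{2d}$.

\medskip\noindent{\bf Algorithm.} Choose a scaling parameter $0<\kappa\leq\alpha$. Start from $u_0=0$ and
$t_0=1$, write $F_j:=\kappa f+t_j$ and $\lambda_j:=-t_j/\kappa$, and iterate
\begin{equation}\label{eq:algo}
t_{j+1}=t_j-\frac{\alpha}{\|M_0(u_j)\|},\qquad u_{j+1}={\mathcal N}_{F_{j+1}}(u_j).
\end{equation}

We call a step \emph{successful} if $0\prec M_i(u_{j+1})\prec2M_i(u_j)$ for all $i$. The matrices
\[
Z_i:=M_i(u_j)^{-1}\big(2M_i(u_j)-M_i(u_{j+1})\big)M_i(u_j)^{-1}
\]
are then positive definite, and $\sum_i g_i\sigma_i(Z_i)=\Phi(u_j)-H_{u_j}(u_{j+1}-u_j)=F_{j+1}$.
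Hence every successful step yields a strictly feasible point $(\lambda_{j+1},Z/\kappa)$ of $D_d$.

Assumptions \ref{sphere} and \ref{scale} are in force from now on, with $\alpha\leq1/80$. We begin with a crude
stability estimate.

\begin{lemma}\label{lemma:crude}
Let $d\geq\max(3,m,\Delta)$, and let ${\mathcal U}$ be the convex set of all $u\in V_{2d}$ such that
$d^{-3}I\preceq M_i(u)\preceq d^3I$ for every $i$. Equip $V_{2d}$ with $\|\cdot\|_S$. There is a number
$\Lambda=d^{Cn}$ such that $H_u^{-1}$ has norm at most $\Lambda$ for $u\in{\mathcal U}$, and ${\mathcal N}_F$ is
$\Lambda$-Lipschitz on ${\mathcal U}$ whenever $\|F\|_S\leq2$.
\end{lemma}

\begin{proof}
The squared Frobenius norm of $T_0[v]$ equals $\iint\Gamma_d(x,y)^2v(x)\overline{v(y)}$. By the Funk--Hecke
formula this form is diagonal in spherical harmonics, with one eigenvalue $c_k$ for each degree $k$.
Let $k\leq2d$, and write $k=k'+k''$ with $0\leq k',k''\leq d$. With $\xi:=x_0+{\rm i}x_1$, the function
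$v:=\bar\xi^{\,k}$ is a spherical harmonic of degree $k$, and $\int v\,\xi^{k'}\xi^{k''}=\|v\|^2$.
Since $|\xi|\leq1$, this gives $\|T_0[v]\|\geq\|v\|^2$. Hence
$c_k\geq\|v\|^2\geq\|v\|_S^2/N_{2d}=1/N_{2d}$. Keeping only the block $i=0$ of the Hessian, we obtain
\[
\int v\,H_uv\geq\frac{\|v\|^2}{d^6N_dN_{2d}},\qquad u\in{\mathcal U},\ v\in V_{2d}.
\]
Now $N_{2d}\leq d^{3n}$ and $\|v\|\leq\|v\|_S\leq\sqrt{N_{2d}}\,\|v\|$ on $V_{2d}$, so the bound on $H_u^{-1}$
follows. The derivative of ${\mathcal N}_F$ is a sum of $O(m^2)$ expressions. Each is composed of a bounded
number of factors among $H_u^{-1}$, $M_i(u)^{-1}$, $T_i$, $\sigma_i$, $g_i$ and $F$, and all of these have norm
$d^{O(n)}$.
\end{proof}

The next lemma is where the symmetry of the sphere matters most. Consider the complex neighborhoods
\[
S_r:=\{z\in{\mathbb C}^{n+1} : z_0^2+\cdots+z_n^2=1,\ |{\rm Im}\,z|<\sinh r\},\qquad0<r\leq1,
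\]
to which polynomial functions on $S$ extend uniquely. Every $z\in S_r$ can be written
\begin{equation}\label{eq:foot}
z=x\cosh a+{\rm i}\,x'\sinh a,\qquad 0\leq a<r,
\end{equation}
with orthonormal real vectors $x,x'$. We call $x={\rm Re}\,z/|{\rm Re}\,z|$ the \emph{foot} of $z$.

\begin{lemma}\label{lemma:local}
Let $0<\eta\leq1$, $0<\omega<r\leq1/\Delta$ and $d\geq3$, and suppose that
\begin{equation}\label{eq:resolve}
d\,\omega\geq C\,n\,\eta^{-3}\log d
\end{equation}
with $C$ large enough. Let $\varphi,\chi$ be holomorphic on $S_r$, with
${\rm Re}\,\varphi\geq\frac34|\varphi|$, $d^{-2}\leq|\varphi|\leq d^2$ and $|\chi|\leq|\varphi|$. Then for every $i$,
\[
\Big|\varphi\,\sigma_i\big(T_i[\varphi]^{-1}T_i[\chi]T_i[\varphi]^{-1}\big)-\frac\chi\varphi\Big|\leq\eta
\quad\mbox{on }S_{r-\omega}.
\]
In particular, taking $\chi=\varphi$ gives $|\varphi\,\sigma_i(T_i[\varphi]^{-1})-1|\leq\eta$ on $S_{r-\omega}$.
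\end{lemma}

\begin{proof}
We drop the index $i$. Put $\ell:=d-d_i$, $\gamma:=\eta/60$ and $\rho:=c\gamma\omega$, where $c>0$ is a small
absolute constant chosen in Step 2.

\emph{Step 1: real points.} Let $x\in S$, and let $\psi$ be continuous on $S$ with
\begin{equation}\label{eq:sector}
{\rm Re}\,\psi\geq|\psi|/2,\qquad d^{-3}\leq|\psi|\leq d^3.
\end{equation}
The symmetric matrix $T[\psi]$ is invertible because its real part is positive definite. Suppose also that
$|\psi(y)/\psi(x)-1|\leq\gamma$ when $|y-x|\leq\rho$. We claim that $X:=\psi(x)\,\sigma(T[\psi]^{-1})(x)$
satisfies $|X-1|\leq6\gamma$.

With ${\mathcal T}_k$ the Chebyshev polynomial, let
$\pi(y):={\mathcal T}_k(x\cdot y+\rho^2/2)/{\mathcal T}_k(1+\rho^2/2)$. Then $\pi\in V_k$, $\pi(x)=1$,
$|\pi|\leq1$ on $S$, and $|\pi(y)|\leq2(1+\rho)^{-k}$ when $|y-x|\geq\rho$. Choose $k=O(\rho^{-1}\log d)$ so that
the last bound is at most $d^{-10}$. Condition (\ref{eq:resolve}) ensures that $\gamma\geq1/d$, that
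$\ell-k\geq d/2$, and that
\begin{equation}\label{eq:dim}
N_{d+k}\leq(1+2n/d)^{2k+\Delta}N_{\ell-k}\leq(1+\gamma^2)N_{\ell-k}.
\end{equation}
Treating the cases $|y-x|\leq\rho$ and $|y-x|>\rho$ separately, we find on all of $S$
\begin{equation}\label{eq:needle}
\pi^2\leq2\Big|\frac{\psi}{\psi(x)}\Big|,\qquad
\pi^2\Big|\frac{\psi}{\psi(x)}-1\Big|^2\leq2\gamma^2\Big|\frac{\psi}{\psi(x)}\Big|.
\end{equation}

The polynomial $p:=b^TT[\psi]^{-1}b(x)$ satisfies $\psi(x)p(x)=N_dX$, and $\int\psi pq=q(x)$ for every complex
polynomial $q$ of degree at most $\ell$. The choice $q=\bar p$ gives $\int|\psi||p|^2\leq2|p(x)|$. By
(\ref{eq:needle}),
\[
\|\psi(x)\pi p\|^2\leq4N_d|X|,\qquad\|(\psi-\psi(x))\pi p\|^2\leq4\gamma^2N_d|X|.
\]
Write $\Gamma_\pm:=\Gamma_{\ell\pm k}(x,\cdot)$. The choice $q=\pi\Gamma_-$ gives $\int\psi\pi p\,\Gamma_-=N_{\ell-k}$,
and the reproducing property gives $\int\psi(x)\pi p\,\Gamma_+=N_dX$. Subtracting,
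\[
N_dX-N_{\ell-k}=\int\psi(x)\pi p\,(\Gamma_+-\Gamma_-)-\int(\psi-\psi(x))\pi p\,\Gamma_-.
\]
We have $\|\Gamma_-\|^2\leq N_d$, and $\|\Gamma_+-\Gamma_-\|^2=N_{\ell+k}-N_{\ell-k}\leq\gamma^2N_d$ by
(\ref{eq:dim}). The Cauchy--Schwarz inequality yields $|X-1|\leq\gamma^2+4\gamma\sqrt{|X|}$, which implies the claim.

\emph{Step 2: complex points.} Let $\phi$ be holomorphic on $S_r$ and satisfy the bounds (\ref{eq:sector}) there.
Write $z\in S_{r-\omega}$ as in (\ref{eq:foot}), and let $R_\zeta$ be the rotation of complex angle $\zeta$ in the
plane of $x,x'$. Then $z=R_{{\rm i}a}x$, and $R_\zeta S\subset S_r$ when $|{\rm Im}\,\zeta|<r$. For real $\zeta$,
rotation invariance of $V_\ell$ and of the measure gives
\[
\sigma(T[\phi]^{-1})(R_\zeta x)=\sigma(T[\phi\circ R_\zeta]^{-1})(x).
\]
Both sides are holomorphic in the strip $|{\rm Im}\,\zeta|<r$, so the identity holds at $\zeta={\rm i}a$.

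We check that Step 1 applies to $\psi:=\phi\circ R_{{\rm i}a}$. Let $x''$ be any real unit vector orthogonal to
$x$. For complex $|\zeta|<\omega/6$, the point $R_{{\rm i}a}(x\cos\zeta+x''\sin\zeta)$ is within distance
$e^a(e^{|\zeta|}-1)<\omega$ of $z$, so it belongs to $S_r$. The principal logarithm of $\phi$ at this point is
holomorphic in $\zeta$ and has bounded imaginary part. By the Borel--Carath\'eodory inequality, it differs from
its value at $\zeta=0$ by $O(|\zeta|/\omega)$ when $|\zeta|\leq\omega/12$. If $c$ is small enough, it follows that
$|\psi(y)/\psi(x)-1|\leq\gamma$ when $|y-x|\leq\rho$. Step 1 now gives
\begin{equation}\label{eq:symbol}
|\phi\,\sigma(T[\phi]^{-1})-1|\leq6\gamma\quad\mbox{on }S_{r-\omega}.
\end{equation}

\emph{Step 3: differentiation.} For complex $|\zeta|\leq1/8$, the function $\phi:=\varphi+\zeta\chi$ satisfies
(\ref{eq:sector}) and $|\phi|\geq\frac78|\varphi|$. By (\ref{eq:symbol}), at each point of $S_{r-\omega}$ the
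holomorphic function $\zeta\mapsto\varphi\,\sigma(T[\phi]^{-1})-\varphi/\phi$ has modulus at most $7\gamma$.
By Cauchy's estimate its derivative at $0$ has modulus at most $56\gamma\leq\eta$. This is the required inequality.
\end{proof}

Lemma \ref{lemma:local} suggests comparing $\Phi$ with a scalar function at each point. For $x\in S$, let $I_x$ be
the interval of real numbers $u$ such that $1+g_i(x)u>0$ for $i=0,\ldots,m$. On this interval define
\[
e_i(u):=\frac{g_i(x)}{1+g_i(x)u},\qquad\Phi_x(u):=\sum_{i=0}^m e_i(u),\qquad E_x(u):=\max_i|e_i(u)|.
\]
The function $\Phi_x$ is strictly decreasing. Since $e_i(u+s)=e_i(u)/(1+e_i(u)s)$, we have the rational identity
\begin{equation}\label{eq:secant}
\Phi_x(u+s)-\Phi_x(u+s')=(s'-s)\sum_{i=0}^m\frac{e_i(u)^2}{(1+e_i(u)s)(1+e_i(u)s')}.
\end{equation}

\begin{lemma}\label{lemma:scalar}
Let $x\in S$.
\begin{itemize}
\item[(i)] If $-g_-(x)<F\leq2$, then $\Phi_x(u)=F$ has a unique root $u^*\in I_x$. With $w:=1+u^*$ and
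$E:=E_x(u^*)$, it holds
\[
\frac13\leq w\leq\max\Big(1,\frac{m+1}{F+g_-(x)}\Big),\quad1\leq wE\leq m+2,\quad
\frac1{m+3}\leq1+g_i(x)u^*\leq5w.
\]
\item[(ii)] If $u\in I_x$ and $|\tau|\leq E_x(u)/4$, then some $u'\in I_x$ satisfies $\Phi_x(u')=\Phi_x(u)-\tau$,
$|u'-u|\leq2|\tau|/E_x(u)^2$ and $E_x(u')\leq2E_x(u)$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The function $\Phi_x$ tends to $+\infty$ at the left endpoint $-1$ of $I_x$. At the right endpoint it tends
to $0$ if $g_-(x)=0$, and to $-\infty$ otherwise. So the root exists. We omit the arguments $x$ and $u^*$.
Since $g/(1+gu^*)$ increases with $g$, we have $e_i\leq e_0=1/w$ for all $i$.

Suppose that $u^*\geq0$. If $g_->0$, the most violated constraint has $e_i\leq-g_-$. Whether or not $g_->0$, it
follows that $F+g_-\leq(m+1)/w$. Next, $-e_i=\sum_{k\neq i}e_k-F\leq m/w+g_-$, and $wg_-\leq2$ because $u^*g_-<1$.
Thus $wE\leq m+2$, and $1/(1+g_iu^*)=1-u^*e_i\leq m+3$.

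Suppose that $u^*<0$. Then $1+g_iu^*\geq1/2$ for $i\geq1$, so $\sum_{i\geq1}|e_i|\leq1$. Hence
$1\leq e_0\leq F+1\leq3$ and $E=e_0$. In both cases $w\geq1/3$ and $|u^*|\leq2w$, which gives the remaining bounds.

(ii) For $s=\pm2|\tau|/E_x(u)^2$, all the numbers $1+e_i(u)s$ lie in $[1/2,3/2]$. So $u+s\in I_x$, and
$|\Phi_x(u+s)-\Phi_x(u)|\geq|\tau|$ by (\ref{eq:secant}). The intermediate value theorem provides $u'$.
\end{proof}

For a polynomial $F$, define its \emph{margin} $\delta(F):=\min_S(F+g_-)$. Put $\beta:=8\alpha$. We say that a
function $\tilde u$ is \emph{centered for $F$ on $S_r$} if it is holomorphic on $S_r$ and real on $S$, if
$\Phi_x(u)=F(x)$ has a root $u^*(x)\in I_x$ for every $x\in S$, and if
\[
E_x(u^*(x))\,|\tilde u(z)-u^*(x)|\leq\beta\quad\mbox{for every $z\in S_r$, with foot $x$.}
\]
The next lemma shows that an almost exact Newton step preserves this property, on a slightly thinner neighborhood.

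\begin{lemma}\label{lemma:step}
If the absolute constant $\alpha$ is small enough, then for each $m$ there is $\eta\in(0,1/10]$ with the following
property. Let $F=\kappa f+t$ with $t\leq1$, and let $0<\delta\leq\min(1/2,\delta(F))$. Let $L\geq1$ be an integer, let
\[
0<(L+1)\omega<r\leq r_0:=\frac{\eta\,\delta}{2\Delta(m+1)},
\]
and let $d\geq3$ satisfy (\ref{eq:resolve}). If $\tilde u$ is centered for $F$ on $S_r$, then
\begin{itemize}
\item[(i)] $d^{-2}I\preceq M_i(\tilde u)\preceq d^2I$ for all $i$, and $1/6\leq\|M_0(\tilde u)\|\leq2(m+1)/\delta(F)$;
\item[(ii)] for $0\leq\tau\leq2\alpha/\|M_0(\tilde u)\|$, there is a function $\tilde v$ such that
$\tilde u+\tilde v$ is centered for $F-\tau$ on $S_{r-(L+1)\omega}$, such that
$|g_i\tilde v|\leq(1+g_i\tilde u)/4$ on $S$ for all $i$, and such that
\[
\|H_{\tilde u}\tilde v-(\Phi(\tilde u)-F+\tau)\|_S\leq d^2\,2^{-L}.
\]
\end{itemize}
\end{lemma}

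\begin{proof}
The implied constants below do not depend on $\beta\leq1/10$. We choose $\beta$ small first. We then choose $\eta$
so small that every term $O_m(\eta)$ has modulus at most $\beta^2$.

Let $z\in S_r$ have foot $x$. Let $u^*,w,E$ be given by Lemma \ref{lemma:scalar}(i) at $x$. We have
$\delta(F)\leq2$ because $K$ is nonempty, and therefore $w\leq(m+1)/\delta(F)$. Define the real numbers
\[
\varphi_i^*:=1+g_i(x)u^*,\qquad e_i^*:=g_i(x)/\varphi_i^*,\qquad h^*:=\sum_i(e_i^*)^2\in[E^2,(m+1)E^2],
\]
and the corresponding functions of $z$,
\[
\varphi_i:=1+g_i\tilde u,\qquad\tilde e_i:=g_i/\varphi_i,\qquad h:=\sum_i\tilde e_i^{\,2}.
\]
Put $s:=\tilde u(z)-u^*$, so that $E|s|\leq\beta$ and $|\tilde u(z)|\leq3w$.

On the great circle through $x$ and $x'$ in (\ref{eq:foot}), $f$ and the $g_i$ are trigonometric polynomials of
degree at most $\Delta$, bounded by one. Bernstein's inequality, applied to their Taylor series, shows that their
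values at $z$ and at $x$ differ by at most
\[
e^{\Delta r}-1\leq2\Delta r\leq\eta/w\leq\eta E.
\]
Since $\varphi_i^*\geq1/(m+3)$, we deduce that at the point $z$
\begin{equation}\label{eq:frozen}
\varphi_i=\varphi_i^*\big(1+e_i^*s+O_m(\eta)\big),\qquad
\tilde e_i=\frac{e_i^*}{1+e_i^*s}+O_m(\eta)E,\qquad h=h^*(1+O(\beta)).
\end{equation}
In particular ${\rm Re}\,\varphi_i\geq\frac34|\varphi_i|$, $|\tilde e_i|\leq2E$ and $h^*/2\leq|h|\leq2h^*$.
Condition (\ref{eq:resolve}) implies $d\geq10(m+3)/\delta$, so $1/d\leq|\varphi_i|\leq d$. This proves the first
part of (i), and it shows that Lemma \ref{lemma:local} applies to each $\varphi_i$.

At a real point $x$ we have $\varphi_0\leq2w$, which gives the upper bound on $\|M_0(\tilde u)\|$. By Lemma
\ref{lemma:local},
\begin{equation}\label{eq:top}
\|M_0(\tilde u)\|^{-1}\leq\sigma_0(M_0(\tilde u)^{-1})(x)\leq2/w\leq\min(6,2E).
\end{equation}
This completes (i).

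For (ii), inequality (\ref{eq:top}) gives $\tau\leq\beta E/2$ at every $x$. By Lemma \ref{lemma:scalar}(ii), the
equation $\Phi_x(u)=F(x)-\tau$ has a root $u^*+s'$ with $E|s'|\leq\beta$ and $E_x(u^*+s')\leq2E$.

For a holomorphic function $v$ and $r'\leq r$, let $[v]_{r'}:=\sup_{z\in S_{r'}}E|v(z)|$, where $E$ is evaluated
at the foot of $z$. On $S_{r'}$ we have $|g_iv|\leq2[v]_{r'}|\varphi_i|$. Lemma \ref{lemma:local} therefore gives
$|H_{\tilde u}v-hv|\leq4(m+1)\eta E\,[v]_{r'}$ on $S_{r'-\omega}$. Dividing by $h$, we obtain
\begin{equation}\label{eq:contract}
[v-H_{\tilde u}v/h]_{r'-\omega}\leq8(m+1)\eta\,[v]_{r'}\leq\beta\,[v]_{r'}.
\end{equation}
Let $G:=\Phi(\tilde u)-F+\tau$ be the right-hand side of the Newton system. By Lemma \ref{lemma:local},
(\ref{eq:frozen}) and (\ref{eq:secant}), on $S_{r-\omega}$ it holds
\[
G=\Phi_x(u^*+s)-\Phi_x(u^*+s')+O_m(\eta)E=(s'-s)h^*(1+O(\beta))+O_m(\eta)E.
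\]

Now define
\[
v_0:=G/h,\qquad v_{k+1}:=v_k-H_{\tilde u}v_k/h,\qquad\tilde v:=v_0+\cdots+v_{L-1}.
\]
These functions are holomorphic on $S_r$ and real on $S$. We have $v_0=s'-s+O(\beta^2)/E$ on $S_{r-\omega}$, so
(\ref{eq:contract}) gives $[v_k]_{r-(k+1)\omega}\leq3\beta^{k+1}$ for $k\leq L$. Consequently
\[
\tilde v=s'-s+O(\beta^2)/E\quad\mbox{on }S_{r-(L+1)\omega}.
\]
It follows that $E_x(u^*+s')\,|\tilde u+\tilde v-(u^*+s')|=O(\beta^2)\leq\beta$, which is the centering property.
It also follows that $|g_i\tilde v/\varphi_i|=O(\beta)\leq1/4$. Finally
\[
H_{\tilde u}\tilde v=\sum_{k<L}h\,(v_k-v_{k+1})=G-hv_L,
\]
and on $S$ we have $|hv_L|\leq6(m+1)E\beta^{L+1}\leq d^22^{-L}$, because $E\leq3(m+2)$.
\end{proof}

We can now bound the number of steps. The result is stated first in terms of the penalized minimum
\[
f_\kappa:=\min_S\,(f+g_-/\kappa)\leq f^*,
\]
so that it holds uniformly over all data.

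\begin{theorem}\label{theorem:steps}
There are an absolute constant $C$ and constants $C_m$, depending only on $m$, with the following property.
Let Assumptions \ref{sphere} and \ref{scale} hold, let $0<\kappa\leq\alpha$ and $0<\delta\leq1/2$, and let $d\geq3$
satisfy
\begin{equation}\label{eq:order}
d/\log^4d\geq C_m\,n^2\Delta/\delta.
\end{equation}
Then there is an index $1\leq j\leq Cm\log(1/\delta)$ such that the first $j$ steps of iteration (\ref{eq:algo})
are successful, and the last of them yields a strictly feasible point of $D_d$ of value
$\lambda_j>f_\kappa-\delta/\kappa$.
\end{theorem}

\begin{proof}
Let $J:=\lceil4(m+1)\alpha^{-1}\log(2/\delta)\rceil+1=O(m\log(1/\delta))$. Condition (\ref{eq:order}) gives
$\delta\geq1/d$, so $J=O(m\log d)$. With $\Lambda$ as in Lemma \ref{lemma:crude}, choose an integer
$L=O_m(n\log^2d)$ such that
\[
d^22^{-L}\leq\epsilon:=d^{-4}(2\Lambda)^{-J}.
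\]
With $\eta$ and $r_0$ as in Lemma \ref{lemma:step}, put
\[
\omega:=\frac{r_0}{(J+1)(L+1)},\qquad r_j:=r_0-j(L+1)\omega.
\]
Then $1/\omega=O_m(n\Delta\delta^{-1}\log^3d)$. If $C_m$ is large enough, (\ref{eq:order}) therefore implies
(\ref{eq:resolve}), as well as $d\geq\max(100,m,\Delta)$.

We prove the following by induction on $j\leq J$. If $\delta(F_k)\geq\delta$ for all $k<j$, then the first $j$
steps are successful, and there is a function $\tilde u_j$, centered for $F_j$ on $S_{r_j}$, such that
\begin{equation}\label{eq:shadow}
\|u_j-\Pi\tilde u_j\|_S\leq(2\Lambda)^j\epsilon\leq d^{-4}.
\end{equation}
For $j=0$ take $\tilde u_0=0$. We have $E_x(0)=1$ and $|\Phi_x(0)-F_0(x)|\leq2\alpha$, so this function is
centered by Lemma \ref{lemma:scalar}(ii).

Suppose that the conclusion holds at some $j<J$ and that $\delta(F_j)\geq\delta$. By (\ref{eq:shadow}), the
matrices $M_i(u_j)$ and $M_i(\tilde u_j)$ differ by at most $d^{-4}$ in norm. By Lemma \ref{lemma:step}(i),
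both $u_j$ and $\Pi\tilde u_j$ then belong to ${\mathcal U}$, and $\|M_0(u_j)\|$ is within a factor $2$ of
$\|M_0(\tilde u_j)\|$. Hence $\tau:=t_j-t_{j+1}$ satisfies
\begin{equation}\label{eq:progress}
\frac{\alpha\,\delta(F_j)}{4(m+1)}\leq\tau\leq\frac{2\alpha}{\|M_0(\tilde u_j)\|}\leq12\alpha.
\end{equation}
Since $F_j>0$ on $K$, we have $t_j>-\alpha$, and so $\|F_{j+1}\|_S\leq2$.

Let $\tilde v$ be given by Lemma \ref{lemma:step}(ii), and put $\tilde u_{j+1}:=\tilde u_j+\tilde v$. This function
is centered for $F_{j+1}$ on $S_{r_{j+1}}$. The polynomial $\Pi\tilde v$ solves the Newton system at
$\Pi\tilde u_j$ up to a residual in $V_{2d}$ of maximum norm at most $\epsilon$. Lemma \ref{lemma:crude} gives
\[
\|u_{j+1}-\Pi\tilde u_{j+1}\|_S\leq
\|{\mathcal N}_{F_{j+1}}(u_j)-{\mathcal N}_{F_{j+1}}(\Pi\tilde u_j)\|_S+\Lambda\epsilon
\leq(2\Lambda)^{j+1}\epsilon.
\]
The pointwise bound on $g_i\tilde v$ gives
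$\frac34M_i(\tilde u_j)\preceq M_i(\tilde u_{j+1})\preceq\frac54M_i(\tilde u_j)$. Moreover
$M_i(\tilde u_j)\succeq d^{-2}I$, and removing the tildes changes these matrices by at most $d^{-4}$. Hence
$0\prec M_i(u_{j+1})\prec2M_i(u_j)$, and the induction is complete.

By (\ref{eq:progress}), as long as $\delta(F_j)\geq\delta$ and $j<J$, we have
\[
\delta(F_{j+1})=\delta(F_j)-\tau\leq\Big(1-\frac{\alpha}{4(m+1)}\Big)\delta(F_j).
\]
Since $1/2\leq\delta(F_0)\leq2$, the first index with $\delta(F_j)<\delta$ satisfies $1\leq j\leq J$. The theorem
follows from the identity $\delta(F_j)=\kappa(f_\kappa-\lambda_j)$.
\end{proof}

\begin{theorem}\label{theorem:pop}
Let Assumptions \ref{sphere} and \ref{scale} hold, let $A,\theta$ be as in (\ref{eq:loj}), and let
$0<\varepsilon\leq1$. Put $\kappa:=A^{-1}(\varepsilon/2A)^{\theta-1}$. For every order $d\geq3$ such that
$d/\log^4d\geq C_mn^2\Delta(2A/\varepsilon)^\theta$, iteration (\ref{eq:algo}) finds, within
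$Cm\theta\log(2A/\varepsilon)$ Newton steps, a strictly feasible point of $D_d$ whose value $\lambda$ satisfies
\[
f^*-\varepsilon\leq\lambda\leq\mathrm{val}\:D_d\leq\mathrm{val}\:P_d\leq f^*.
\]
\end{theorem}

\begin{proof}
Let $x\in S$. If $Ag_-(x)^{1/\theta}\leq\varepsilon/2$, then $f(x)\geq f^*-\varepsilon/2$ by (\ref{eq:loj}).
Otherwise the choice of $\kappa$ gives $g_-(x)/\kappa\geq Ag_-(x)^{1/\theta}\geq f^*-f(x)$. Thus
$f_\kappa\geq f^*-\varepsilon/2$. Apply Theorem \ref{theorem:steps} with
$\delta:=(\varepsilon/2A)^\theta=\kappa\varepsilon/2$ to get the first inequality. The others follow from weak
duality and from the feasibility in $P_d$ of evaluation at a point of $K$.
\end{proof}

The same distance cannot be covered quickly by the short steps of the classical theory. Take $\delta\leq1/8$ in
Theorem \ref{theorem:steps}. At the last iterate, $F_j(x)\leq1/8+2\alpha<\Phi_x(3)$ for all $x$, so $u^*(x)>3$.
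The centering property and (\ref{eq:shadow}) then give $M_0(u_j)\succeq2I$. On the other hand, a step of length at
most one in the local norm of the barrier $-\sum_i\log\det M_i$ increases $\log\det M_0$ by at most $\sqrt{N_d}$.
At least $\sqrt{N_d}\log2$ such steps are therefore needed to go from $u_0$ to $u_j$, and this number grows like
$d^{n/2}$.

\section{Conclusion}

For every compact POP written with a sphere constraint, a path-following method reaches accuracy $\varepsilon$ on
the SOS side of Lasserre's hierarchy in a number of Newton steps that does not depend on the order $d$, provided
that $d/\log^4d$ exceeds a constant times $\varepsilon^{-\theta}$. This suggests two refinements of the advice
given in \cite{jh16}: write the ball constraint with a slack variable, and start the solver from identity matrices
in an orthonormal basis of the sphere.

The result counts Newton steps in exact arithmetic, with constants that we have not optimized. It does not reduce
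the cost of a step, it does not produce a feasible moment sequence, and it does not address bit complexity
\cite{gps23} or the numerical failures reported in \cite{kocvara}. Whether a similar bound holds at accuracies
finer than $d^{-1/\theta}$, or for the primal-dual search directions of general-purpose solvers, remains open.

\end{document}
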